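# The Price of Parallel Sampling in Bayesian Monte-Carlo Search of Random Minimax Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference allows Monte-Carlo Tree Search to converge under very general sampling policies, which makes it a natural candidate for massively parallel use. This paper asks how many trials are needed when they are issued in $r$ batches. We consider deep minimax trees of fixed width with $L$ leaves. Payoffs are 0/1, and their rates are drawn independently from a density bounded above and away from zero. The goal is to find the best move with a fixed probability between chance and one. For each fixed $r$, we prove that the Bayes-optimal number of trials is
$$L^{1+1/(\kappa+\kappa^2+\cdots+\kappa^r)}$$
up to a factor $O(\ln L)$, where $\kappa>1$ is an explicit function of the width. The policy attaining this needs to know only the bounds on the density. When $r\le L$ is allowed to grow, the additional saving lies between two fixed powers of $r$, up to logarithmic factors. Any polynomial saving over visiting every leaf requires polynomially many batches, even if leaves can be evaluated exactly.

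## 1 INTRODUCTION

*Monte-Carlo Tree Search* (MCTS) methods such as UCT [10] use the results of earlier trials to decide where to run the next one. This feedback concentrates effort on a small part of the tree. It is also an obstacle to parallel search, where many trials must be launched before any of them returns.

Tesauro, Rajan and Segal [19] proposed replacing average-value backups by Bayesian inference. They argued that the resulting estimates converge under any policy that keeps sampling every leaf, and expected this off-policy property to benefit massively parallel implementations. Their testbed was a minimax tree whose leaves are bandit arms with independent random payoff rates. Convergence alone does not tell us what parallel search costs. If inference is exact and the prior is correct, how many trials are needed when feedback is limited?

In this paper we study that question on their testbed, with fixed width and large depth. We allow any prior density that is bounded above and away from zero. Let $L$ be the number of leaves. Let $N^*(r)$ be the least expected number of trials with which $r$ batches can identify the best move, at a fixed success probability between chance and one. For $1\le r\le L$ we prove
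$$c\,L^{1+\alpha_r}\,r^{-C}\;\le\;N^*(r)\;\le\;C\,L^{1+\alpha_r}\ln L\cdot\min\{1,\,r^{-c}\ln L\},\qquad \alpha_r=\frac1{\kappa+\cdots+\kappa^r}.\tag{1}$$
At width 5, the width used most often in [19], the exponents for one, two and three batches are approximately 1.602, 1.226 and 1.111. The lower bound covers every sampling policy and every method of inference.

Equation 1 separates two benefits of feedback. The first is that feedback directs precise measurement to the few leaves that need it. About $\log_\kappa\ln L$ batches suffice for this, and bring the cost down to nearly $L$. The second is pruning, which takes the cost below $L$. The gain from pruning is only polynomial in the number of batches, and we show that this limit persists without sampling noise.

The main difficulty is that a Bayesian policy can combine weak evidence from the whole tree, in ways that elimination or alpha-beta cutoffs do not. We handle this with an inequality valid for *every* posterior with independent leaves (Lemma 3). It limits how strongly a posterior can single out nodes that are both uncertain and relevant to the root. We deduce that a batch can raise the number of trials at a decisive leaf from $n$ to only about $(N/L)n^\kappa$, where $N$ is the budget. The search cannot succeed until this number reaches order $L^{1/\kappa}$.

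## 2 BANDIT-TREE BACKGROUND

The tree has width $W\ge2$, depth $D$ and $L=W^D$ leaves. The root is a MAX node, and types alternate down to and including the leaves. Leaves have height 0, and the children of the root have height $d=D-1$.

A trial at leaf $i$ returns an independent 0/1 payoff with mean $p_i$. The rates $p_i$ are independent with a common density $\varphi$, where $1/K\le\varphi\le K$ on $[0,1]$. This includes the uniform prior and any Gaussian restricted to $[0,1]$. We write $V_u$ for the minimax value of node $u$ computed from the rates.

Fix a target success probability $s\in(1/W,1)$. Throughout, $c$ and $C$ are positive constants depending only on $W,K,s$, which may change from line to line. **The depth $D$ is always assumed sufficiently large in terms of $W,K,s$.**

Let $\xi\in(0,1)$ solve $\xi^W=1-\xi$, and put
$$R=\frac{\xi}{1-\xi},\qquad \lambda=\frac WR,\qquad \kappa=\frac{\ln W}{2\ln\lambda},\qquad q=1+\frac{R-\lambda}{W-1}.$$
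Summing geometric series gives
$$R=\xi^{1-W}=\sum_{j=0}^{W-1}\xi^j,\qquad R-\lambda=\frac{\sum_{j=0}^{W-1}j\xi^j}{\sum_{j=0}^{W-1}\xi^j}.\tag{2}$$
Hence $1<\lambda<R$, $\kappa>1$ and $1<q<2$. We will often use $W=\lambda R=\lambda^{2\kappa}$.

A threshold $\theta$ turns the tree into a win/loss game. The *bit* $B_u$ is the indicator of $V_u>\theta$ at a MAX node, and of $V_u\le\theta$ at a MIN node. Each interior bit is the NAND of its children's bits. The probability $a_j=a_j(\theta)$ that a bit of height $j$ equals 1 therefore satisfies
$$a_{j+1}=T(a_j),\qquad T(a)=1-a^W.$$
Let $v\in(0,1)$ be the threshold with $a_0(v)=\xi$.

A node is *pivotal* for an ancestor if flipping its bit would flip the ancestor's bit. This happens exactly when all siblings along the path have bit 1, so it does not depend on the node's own subtree.

We use two results of Pearl.

- The iterates of the increasing map $T\circ T$ tend to 0 on $[0,\xi)$ and to 1 on $(\xi,1]$ [14].
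- On a tree of depth $j$ with i.i.d. continuous leaf values, alpha-beta examines $R^{j+o(j)}$ leaves in expectation [15].

The next two lemmas are quantitative versions of known facts [2, 12], proved here in the form we need.

*Lemma 1:* (Critical window)

(a) For all $j$ and $\theta$, $|a_j(\theta)-\xi|\le C\lambda^j|\theta-v|$.

(b) For each $\eta>0$ there is an $H$ such that $P(|V_u-v|>H\lambda^{-j})\le\eta$ for every $j$ and every node $u$ of height $j$.

(c) Fix $H$, let $|\theta-v|\le H\lambda^{-d}$, and allow constants and the minimum depth to depend on $H$. Then $a_0,\dots,a_d\in[c,1-c]$ and $\sum_{j\le d}|a_j-\xi|\le C$. A node of height $j$ is pivotal for its ancestor of height $k\le d$ with probability at most $CR^{j-k}$. The value of a node of height $d$ has density at most $C\lambda^d$ at $\theta$.

*Proof:* We have $T(\xi)=\xi$ and $T'(\xi)=-\lambda$. On a small fixed neighborhood of $\xi$,
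$$|T(a)-\xi|=\lambda|a-\xi|\,\bigl(1+O(|a-\xi|)\bigr)\ge\sqrt\lambda\,|a-\xi|.$$
Deviations inside the neighborhood grow geometrically, so the error terms have a bounded sum. Thus $|a_j-\xi|$ is within constant factors of $\lambda^j|a_0-\xi|$, up to and including the first exit from the neighborhood. From then on, $\lambda^j|a_0-\xi|\ge c$. Since $|a_0-\xi|\le K|\theta-v|$, this proves (a).

For (b), take $\theta=v\pm H\lambda^{-j}$. We may assume $\theta\in[0,1]$, so that $|a_0-\xi|\ge H\lambda^{-j}/K$. The first exit occurs at least $\log_\lambda H-C$ steps before $j$. The convergence in Pearl's first result is uniform outside the neighborhood, by monotonicity. So for large $H$ the probability that $V_u$ lies beyond $\theta$ is arbitrarily close to 0 or 1. It is at most $\max(\xi,1-\xi)$, and hence is close to 0.

For (c), part (a) bounds the sum and keeps $a_j$ in the neighborhood for $j\le d-C$. Boundedly many further steps keep it in a compact subset of $(0,1)$. The pivotal probability is $\prod_{l=j}^{k-1}a_l^{W-1}\le CR^{j-k}$. The density is $\varphi(\theta)\prod_{l<d}Wa_l^{W-1}\le C\lambda^d$. ∎

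Consider a subtree of height $d$, and let $f(p)$ be its top bit as a function of the rates. Given $G$, put $w=G\lambda^{-d}$ and $J=[\theta-w,\theta+w]$. Form $p'$ from $p$ by independently redrawing each rate that lies in $J$ from the prior conditioned on $J$.

*Lemma 2:* (Noise sensitivity) For every $H$ and $\eta>0$ there is a $G$ such that $\mathrm{Cov}(f(p),f(p'))\le\eta$ whenever $|\theta-v|\le H\lambda^{-d}$ and $d$ is large.

*Proof:* Constants here may depend on $H$ but not on $G$. Let $1-x_j$ be the correlation between the two versions of a bit of height $j$. Each half of $J$ has prior mass at least $w/K$, so $cw\le x_0\le1$. Computing the covariance of two ANDs gives
$$1-x_{j+1}=\frac{(a_j+(1-a_j)(1-x_j))^W-a_j^W}{1-a_j^W}=E(1-x_j)^{\zeta_j},$$
where $\zeta_j$ is binomial$(W,1-a_j)$ conditioned to be positive. By Lemma 1(c), $P(\zeta_j\ge2)\ge c$ and $E\zeta_j\ge\lambda e^{-C|a_j-\xi|}$. Therefore
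$$x_{j+1}\ge x_j+cx_j(1-x_j),\qquad x_{j+1}\ge\lambda e^{-C|a_j-\xi|}x_j(1-Wx_j).$$
Until $x_j$ exceeds $1/(2W)$, the first inequality bounds the sum of the $x_j$, and the second then gives $x_j\ge cG\lambda^{j-d}$. So $x_j$ exceeds $1/(2W)$ by height $d-\log_\lambda G+C$. Each remaining level shrinks $1-x_j$ by a constant factor, by the first inequality. Taking $G$ large proves the claim. ∎

## 3 BATCHED MCTS FORMALISM

An *$r$-batch policy* chooses, in each of $r$ batches, a finite number of trials for every leaf. Its choices may depend on the prior, a random seed, and the results of earlier batches. It then recommends a child of the root, and *succeeds* if that child has the largest value. We define $N^*(r)$ as the infimum of the expected number of trials over policies that succeed with probability at least $s$. Probabilities include the draw of the tree.

The model places no limit on computation. It also covers unsynchronized workers. If each trial takes one unit of time, a trial started in $[t-1,t)$ cannot use the result of another started in that interval. A search lasting $r$ units is therefore an $r$-batch policy.

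We regard each leaf as carrying an infinite sequence of payoffs, of which the policy reads a prefix. The *data* consist of the seed and the results so far. For a fixed seed, the event of seeing given results is an intersection of events about individual leaves. Hence the leaves remain independent given the data, each conditioned only on its own prefix. Independence also holds in the *exact model*, where a single evaluation reveals $p_i$.

### 3.1 AN INEQUALITY FOR POSTERIORS

*Lemma 3:* Let the leaf bits of a width-$W$ NAND tree of height $d$ be independent, with arbitrary probabilities. Let $\sigma_u^2$ be the variance of $B_u$, and let $\pi_u$ be the probability that $u$ is pivotal for the top node. Then for each $k\le d$,
$$\sum_{u\text{ of height }k}\sigma_u^2\pi_u^q\le(WR^{-q})^{d-k}\sigma_{\rm top}^2.\tag{3}$$
Consequently, every set $U$ of nodes of height $k$ satisfies
$$\sum_{u\in U}\sigma_u^2\pi_u\le\lambda^{d-k}\bigl(|U|\,W^{k-d}\bigr)^{1-1/q}.\tag{4}$$

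Equation 3 is an equality when all leaf probabilities equal $\xi$. This sharpness is needed, since losing a constant at each level would change the exponent of $L$.

*Proof:* Equation 4 follows from equation 3 by Hölder's inequality and $\sigma_u^2\le1$. By induction, it suffices to prove equation 3 for one gate.

By continuity we may write the child probabilities as $e^{-x_j}$, with $x_j\ge0$ and $y=\sum_jx_j>0$. Dividing by $e^{-qy}$, we must show that
$$Q(x):=\frac{\sum_j\psi(x_j)}{\psi(y)}\le WR^{-q},\qquad\text{where }\psi(x)=e^{(q-1)x}-e^{-(2-q)x}.$$

Suppose first that all $x_j$ equal $x$. Then
$$Q=\frac{We^{-(W-1)(q-1)x}}{\sum_{j=0}^{W-1}e^{-jx}}.$$
The logarithm of this expression is strictly concave. By equation 2 and the definition of $q$, its derivative vanishes at $e^{-x}=\xi$. So the maximum over equal coordinates is $WR^{-q}$. This exceeds 1, which is the limit at $x=0$.

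For general coordinates, $Q\to1$ as $y\to0$. Also $\limsup Q\le1$ as $y\to\infty$, because $\sum_j\psi(x_j)\le e^{(q-1)y}+W-1$. Thus $Q$ attains a maximum $Q^*>1$. At a maximizer,
$$\psi'(x_j)\le Q^*\psi'(y)\quad\text{for all }j,\text{ with equality if }x_j>0.$$
Let $x$ be the largest coordinate. The function $\psi'$ is positive and convex, and $\psi'(x)=Q^*\psi'(y)>\psi'(y)$. Hence $x<y$, and $\psi'$ is strictly decreasing on $[0,x]$. A coordinate smaller than $x$ would violate the displayed condition. All coordinates are therefore equal, and $Q^*=WR^{-q}$. ∎

### 3.2 LOWER BOUND PROOFS

We first show that a successful policy must heavily sample pivotal leaves whose rates lie at the threshold.

With $p'$ as in Lemma 2, form $p^\tau$ by replacing each $p_i$ by $p_i'$ independently with probability $\tau$. Then $p^\tau$ has the same law as $p$. The policy always samples from $p$, and $p^\tau$ is used only in the analysis. Let $n_i$ be the final number of trials at leaf $i$. Let $P_i$ be the law of the experiment in which the rate of leaf $i$ is set to $\theta$.

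*Lemma 4:* There are constants $H,G$ with the following property. For any policy that succeeds with probability at least $s$, there are a root child $o$ and a threshold with $|\theta-v|\le H\lambda^{-d}$ such that, for each $M\ge0$, some $\tau\in[0,1]$ satisfies
$$\sum_{i\text{ below }o}P_i\bigl(n_i>M,\ i\text{ is pivotal for }o\text{ in }p^\tau\bigr)\ge c\lambda^d-C\sqrt M.\tag{5}$$
In the exact model the same holds with $M=0$.

*Proof:* Transform the values of the root's children by their prior CDF, so that they are uniform. Let $F_u$ be the final posterior CDF of the transformed value of child $u$, and put $\Delta_u=\sup_{x\in[0,1]}|F_u(x)-x|$.

The event that a given child is best is monotone in each child's value. Replacing the independent posteriors by uniform laws one at a time shows that its posterior probability is at most $1/W+\sum_u\Delta_u$. Thus $E\sum_u\Delta_u\ge s-1/W$.

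Take $m=\lceil2W/(s-1/W)\rceil$. Since
$$\Delta_u\le 1/m+\max_{0<l<m}|F_u(l/m)-l/m|,$$
there are $o$ and $l$ for which $g=F_o(l/m)$ has variance at least a constant $c_0>0$. Let $\theta$ be the $l/m$ quantile of $V_o$. Lemma 1(b) supplies $H$. If $f$ is the bit of $o$, then $g=E[f\mid\text{data}]$, so $\mathrm{Cov}(f,g)\ge c_0$.

From now on we count everything outside the subtree of $o$ as part of the seed. Put $\bar g(p)=E[g\mid p]\in[0,1]$. Let $\mathcal G$ record which rates lie in $J$, together with the values of all other rates. Given $\mathcal G$, the vectors $p$ and $p'$ are i.i.d. Hence
$$\mathrm{Cov}(\bar g(p),f(p'))\le\sqrt{\mathrm{Var}\,E[f\mid\mathcal G]}=\sqrt{\mathrm{Cov}(f(p),f(p'))}.$$
By Lemma 2 we can fix $G$ so that this is at most $c_0/2$.

Write $p[i\leftarrow x]$ for $p$ with coordinate $i$ set to $x$. Differentiating $E[\bar g(p)f(p^\tau)]$ in $\tau$ gives
$$\frac{c_0}2\le E\bigl[\bar g(p)(f(p)-f(p'))\bigr]=\int_0^1\sum_iE\Bigl[\bar g(p)\bigl(f(p^\tau[i\leftarrow p_i])-f(p^\tau[i\leftarrow p_i'])\bigr)\Bigr]d\tau .$$
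The pair $(p_i,p_i')$ is exchangeable and independent of the other leaves. We may therefore replace $\bar g(p)$ in term $i$ by $\bar g(p)-\bar g(p[i\leftarrow\theta])$. The difference of $f$ values vanishes unless $p_i\in J$ and $i$ is pivotal in $p^\tau$.

Suppose $p_i\in J$. By Pinsker's inequality, the first $\lfloor M\rfloor$ payoffs at rates $p_i$ and $\theta$ can be coupled to disagree with probability at most $Cw\sqrt M$. Use the same seed and the same payoffs elsewhere. If the coupled payoffs agree and the second run has $n_i\le M$, the two runs coincide. Thus
$$|\bar g(p)-\bar g(p[i\leftarrow\theta])|\le Cw\sqrt M+P_i(n_i>M\mid\text{the other rates}).$$
In the exact model this holds with $M=0$, because the runs coincide unless $i$ is evaluated.

Finally, $P(p_i\in J)\le2Kw$, and the expected number of pivotal leaves is at most $C\lambda^d$. Denoting the left side of equation 5 by $\Sigma(\tau)$, we obtain
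$$\frac{c_0}2\le2Kw\Bigl(Cw\lambda^d\sqrt M+\int_0^1\Sigma(\tau)\,d\tau\Bigr).$$
Substituting $w=G\lambda^{-d}$ proves the lemma. ∎

For the rest of this section we work below $o$, and all bits refer to $p^\tau$. Each leaf now carries a bit $B_i$ as well as its payoffs. The leaves are still i.i.d., with $P(B_i=1)=a_0(\theta)$, and they remain independent given the data. The bit $B_i$ agrees with the bit of $p_i$ whenever $p_i\notin J$. We write $\sigma_u^2$ and $\pi_u$ for the quantities of Lemma 3 under the posterior.

The next lemma says that a policy choosing among leaves with at most $\lambda^{2k}$ trials cannot locate the decisive ones much more finely than to a subtree of height $k$.

*Lemma 5:* (Localization) There is a constant $C_0$ such that the following holds for $0\le k\le d-C_0$ and every $\tau$. Let $S$ be a set of leaves determined by the data after some number of batches, each of which has had at most $\lambda^{2k}$ trials so far. Then
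$$\sum_iP_i(i\in S,\ i\text{ is pivotal for }o)\le C\lambda^d\bigl(W^{k-d}\,E|S|\bigr)^\gamma,\qquad\gamma=\frac{q-1}{2q}.$$

*Proof:* Let $\Lambda_i$ be the probability of the observed prefix at leaf $i$ under rate $\theta$, divided by its prior probability. This is the likelihood ratio of $P_i$ to $P$ on the data and the other leaves. So the left side equals $E\sum_{i\in S}\Lambda_i\pi_i$.

*Single leaves.* Put $n=\lfloor\lambda^{2k}\rfloor$, and let $X_i$ be the first $n$ payoffs of leaf $i$, observed or not. Let $m_p(x)$ be the probability of the string $x$ at rate $p$. For $b\in\{0,1\}$ define
$$\mu_b(x)=P(B_i=b,\,X_i=x),\qquad Y_i^b=\mathbf 1\{B_i=b\}\,\frac{m_\theta(X_i)}{\mu_b(X_i)}.$$
Then $EY_i^b=1$. If leaf $i$ has had at most $n$ trials, summing over the extensions of its prefix gives $E[Y_i^b\mid\text{data}]=\Lambda_i$.

Put $z=\frac14\min(v,1-v)\lambda^{-k}$, and choose $C_0$ so that $z\ge w$. One of the intervals $(\theta-2z,\theta-z)$ and $(\theta+z,\theta+2z)$ consists of rates that force $B_i=b$. Call it $I$. It is bounded away from 0 and 1, and $\mu_b(x)\ge K^{-1}\int_Im_p(x)\,dp$. Jensen's inequality gives
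$$E(Y_i^b)^2=\sum_x\frac{m_\theta(x)^2}{\mu_b(x)}\le\frac K{z^2}\int_I\Bigl(1+\frac{(p-\theta)^2}{p(1-p)}\Bigr)^n dp\le C\lambda^k.$$

*Subtrees of height $k$.* For a node $u$ of height $k$, define
$$Z_u^b=\sum_{i\text{ below }u}Y_i^b\,\mathbf 1\{i\text{ is pivotal for }u\}.$$
By Lemma 1(c), the diagonal terms of $E(Z_u^b)^2$ total at most $CW^kR^{-k}\lambda^k=C\lambda^{2k}$.

There are at most $W^{k+j}$ ordered pairs of distinct leaves whose lowest common ancestor has height $j$. If both leaves are pivotal for $u$, then each is pivotal for its own ancestor of height $j-1$, and the common ancestor is pivotal for $u$. These three events are independent of each other and of the two leaves. Each pair therefore contributes at most $CR^{-2j}R^{j-k}$. Summing,
$$E(Z_u^b)^2\le C\lambda^{2k}+C\sum_{j=1}^k\lambda^{k+j}\le C\lambda^{2k}.\tag{6}$$

Now put
$$\rho_u=\sum_{i\in S\text{ below }u}\Lambda_i\,P(i\text{ is pivotal for }u\mid\text{data}).$$
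By posterior independence, $\rho_u\le E[Z_u^b\mid\text{data}]$ for both values of $b$. Moreover, $Z_u^b$ vanishes unless $B_u\equiv b+k\pmod2$. The conditional Cauchy–Schwarz inequality gives
$$\rho_u^2\le P(B_u\equiv b+k\mid\text{data})\;E[(Z_u^b)^2\mid\text{data}].$$
Multiply each of these two inequalities by the complementary probability and add. We obtain
$$\rho_u^2\le\sigma_u^2\Gamma_u,\qquad\text{where }\Gamma_u=E[(Z_u^0)^2+(Z_u^1)^2\mid\text{data}].$$

*The upper levels.* Let $U$ be the set of height-$k$ ancestors of leaves in $S$, so that $|U|\le|S|$. Then
$$E\sum_{i\in S}\Lambda_i\pi_i=E\sum_{u\in U}\rho_u\pi_u\le\Bigl(E\sum_u\Gamma_u\pi_u\Bigr)^{1/2}\Bigl(E\sum_{u\in U}\sigma_u^2\pi_u\Bigr)^{1/2}.$$
The subtree of $u$ is independent of the rest of the tree under both the posterior and the prior. Hence
$$E[\Gamma_u\pi_u]=E[(Z_u^0)^2+(Z_u^1)^2]\;P(u\text{ is pivotal for }o).$$
By equation 6 and Lemma 1(c), the first expectation in the product is at most $C\lambda^{d+k}$. By equation 4 and Jensen's inequality, the second is at most $\lambda^{d-k}(W^{k-d}E|S|)^{2\gamma}$. ∎

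*Theorem 1:* (Trials) For every $r\ge1$,
$$N^*(r)\ge c\,L^{1+\alpha_r}\,r^{-2q/(q-1)}.$$

*Proof:* Consider a policy that succeeds with probability at least $s$ and uses $N$ trials in expectation. Set $M=\lambda^{2(d-C_1)}$, where $C_1\ge C_0$ is an integer constant large enough that the right side of equation 5 is at least $c\lambda^d$. Take $o,\theta,\tau$ from Lemma 4. Define
$$A=M^{1/(1+\kappa+\cdots+\kappa^{r-1})},\qquad M_0=1,\qquad M_t=A\,M_{t-1}^\kappa.$$
The sequence $M_t$ increases to $M_r=M$. Since $\lambda^{2\kappa}=W$ and $\alpha_r\le1$, we have $A=W^{(d-C_1)\alpha_r}\ge cL^{\alpha_r}$.

Let $S_t$ contain the leaves with at most $M_{t-1}$ trials before batch $t$ and more than $M_t$ trials after it. This set is determined by the data after batch $t-1$, and $E|S_t|\le N/M_t$. Every leaf with $n_i>M$ belongs to some $S_t$.

Apply Lemma 5 to $S_t$, using the least integer $k\ge0$ with $\lambda^{2k}\ge M_{t-1}$. Then $k\le d-C_1$ and $W^k\le WM_{t-1}^\kappa$. Hence
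$$W^{k-d}E|S_t|\le \frac{W^2N}{AL}.$$
Summing over $t$ and comparing with equation 5 yields
$$c\lambda^d\le Cr\lambda^d\Bigl(\frac N{AL}\Bigr)^\gamma.$$
Thus $N\ge cALr^{-1/\gamma}$. ∎

*Theorem 2:* (Pruning) Every $r$-batch policy that succeeds with probability at least $s$ visits at least $cL\,r^{-1/(q-1)}$ distinct leaves in expectation. This holds even in the exact model.

*Proof:* The exact model can simulate trials, so it suffices to treat that model. Let $N$ be the expected number of distinct leaves evaluated. Take $o,\theta,\tau$ from Lemma 4 with $M=0$, and let $S_t$ be the set of leaves first evaluated in batch $t$.

The event $i\in S_t$ does not depend on leaf $i$. Using the posterior before batch $t$, we therefore have
$$P_i(i\in S_t,\ i\text{ is pivotal for }o)=E[\pi_i\mathbf 1\{i\in S_t\}].$$
Every leaf in $S_t$ has $\sigma_i^2=a_0(1-a_0)\ge c$. Equations 5 and 4, followed by concavity, give
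$$c\lambda^d\le C\lambda^d\sum_{t=1}^r\bigl(W^{-d}E|S_t|\bigr)^{1-1/q}\le C\lambda^d\,r^{1/q}(N/L)^{1-1/q}.$$
Rearranging proves the theorem. ∎

## 4 A MATCHING POLICY

### 4.1 BATCHED ELIMINATION

Our policy adapts the elimination method of Teraoka et al. [18], with a schedule that follows the recursion in Theorem 1. Its cost depends on the number of leaves that cannot be dismissed at a given precision. Within a subtree, call a leaf *$\varepsilon$-critical* if every node on its path to the top has a value within $\varepsilon$ of the leaf's rate.

*Lemma 6:* The expected number of $\varepsilon$-critical leaves in a subtree of height $h$ is at most $C(1+W^h\varepsilon^{2\kappa})$.

*Proof:* The claim is trivial for $\varepsilon>1$, and by monotonicity we may assume $\varepsilon\ge\lambda^{-h}$. Condition on a given leaf having rate $x$. For it to be critical, each sibling along its path must have value at most $x+\varepsilon$ under a MAX parent, and at least $x-\varepsilon$ under a MIN parent. These independent events have joint probability
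$$\prod_{j<h}a_j(\theta_j)^{W-1},\qquad \theta_j\in\{x-\varepsilon,x+\varepsilon\}.$$

Put $y=\max(|x-v|,2\varepsilon)$, and let $k$ be the largest integer with $\lambda^ky\le2$. Then $0\le k\le h$ and $|\theta_j-v|\le4\lambda^{-k}$. By Lemma 1(a), the factors with $j<k$ have product at most $CR^{-k}$. The rates $x$ giving any one value of $k$ have prior mass at most $C\lambda^{-k}$.

For $|x-v|\le2\varepsilon$ there is a single value of $k$, and these rates contribute at most $CW^{-k}\le C\varepsilon^{2\kappa}$.

For $|x-v|>2\varepsilon$, both thresholds lie on the same side of $v$, at distance more than $\lambda^{-k-1}$. At every second level, the siblings must have values at least this far from $v$. By Lemma 1(b), every second factor with $j\ge k+C$ is at most $W^{-4}$. These rates therefore contribute at most
$$C\sum_{k\le h}W^{-k}W^{-2(h-k)}\le CW^{-h}.$$
Multiplying by the number of leaves finishes the proof. ∎

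The following routine estimates the value of a subtree. Its parameters are $A\ge1$ and a final precision $\varepsilon_*=c_*\lambda^{-D}$, where $c_*\le1$ is a constant fixed below. Set $\varepsilon_0=1$ and
$$\varepsilon_t^{-2}=\min\bigl\{\varepsilon_*^{-2},\ e^{t/(\kappa-1)}A^{1+\kappa+\cdots+\kappa^{t-1}}\bigr\}.$$
Batch $t=1,2,\dots$ consists of three steps.

1. Run $\lceil\varepsilon_t^{-2}\ln L\rceil$ fresh trials at each remaining leaf. Back up their averages by minimax in the remaining tree.
2. If $\varepsilon_t=\varepsilon_*$, return the estimate at the top node.
3. Delete every node whose estimate differs from the top estimate by more than $2\varepsilon_t$, together with its subtree.

A surviving interior node keeps the child that supplied its estimate, so no new leaves are created. The routine takes at most $C_2D$ batches, for a constant $C_2$.

Call a run *accurate* if, for every $t$, all leaf averages in batch $t$ are within $\varepsilon_t$ of their rates. By Hoeffding's inequality, each average fails this test with probability at most $2L^{-2}$. Runs on any family of disjoint subtrees are thus all accurate with probability $1-O(D/L)$.

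*Lemma 7:* An accurate run on a subtree of height $h$ returns its value to within $\varepsilon_*$. Moreover,
$$E[\text{number of trials}\cdot\mathbf 1\{\text{accurate}\}]\le C(\varepsilon_*^{-2}+AW^h)\ln L.$$

*Proof:* Consider one batch of an accurate run. Let $V$ and $V'$ be the true minimax values in the remaining tree before and after deletion, and let $V^*$ be the top value before deletion. Every estimate is within $\varepsilon_t$ of the corresponding $V$.

A deleted child of a surviving MAX node has an estimate no larger than its parent's. Its estimate must therefore be more than $2\varepsilon_t$ *below* the top estimate, so its value is below $V^*$. Likewise, a deleted child of a surviving MIN node has value above $V^*$.

We claim that every surviving node satisfies
$$V_u\le V^*\ \Rightarrow\ V_u'\le V_u,\qquad V_u\ge V^*\ \Rightarrow\ V_u'\ge V_u.$$
This is clear at leaves. At a MAX node, the first implication follows by induction, since all children have value at most $V^*$. The second follows by induction because a best child survives. MIN nodes are symmetric.

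So deletion preserves the top value, which proves the first assertion. It also never moves a value closer to $V^*$. A node surviving batch $t$ has $|V_u-V^*|\le4\varepsilon_t$, so the same holds for its value in the original tree. Every surviving leaf is therefore $8\varepsilon_t$-critical.

By Lemma 6, the expectation in the statement is at most
$$C\ln L\sum_t\bigl(1+W^h\varepsilon_{t-1}^{2\kappa}\bigr)\varepsilon_t^{-2}.$$
The schedule grows at least geometrically until its last step, so $\sum_t\varepsilon_t^{-2}\le C\varepsilon_*^{-2}$. It also satisfies $\varepsilon_{t-1}^{2\kappa}\varepsilon_t^{-2}\le Ae^{\kappa/(\kappa-1)-t}$. Summing gives the bound. ∎

### 4.2 CHOOSING THE MOVE

*Theorem 3:* (Upper bound) Let $1\le r\le L$ and $\nu=(\kappa-1)/(4\kappa^2)$. There is an $r$-batch policy that succeeds with probability at least $s$ and never uses more than
$$C\,L^{1+\alpha_r}\ln L\cdot\min\{1,\,r^{-\nu}\ln L\}$$
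trials. It depends on the prior only through $K$.

*Proof:* By Lemma 1(b) and the density bound in Lemma 1(c), we can fix $c_*$ so that the values of the root's children are pairwise more than $4\varepsilon_*$ apart, except with probability $(1-s)/3$. On that event, estimates accurate to $2\varepsilon_*$ identify the best move.

*Few batches.* Run the routine on all root children simultaneously, with
$$A=(\varepsilon_*^{-2})^{1/(1+\kappa+\cdots+\kappa^{r-1})}\le CL^{\alpha_r},$$
and recommend the child with the largest output. This takes at most $r$ batches. Since $\varepsilon_*^{-2}\le CL^{1/\kappa}$, Lemma 7 bounds the expected cost of the accurate runs by $CL^{1+\alpha_r}\ln L$. This also gives the second term of the minimum when $r<C_2DW$, since then $r^{-\nu}\ln L\ge c$.

*Many batches.* For $r\ge C_2DW$, let $j\ge1$ be the largest integer satisfying
$$C_2DW^j\le r\qquad\text{and}\qquad j\le(1-1/\kappa)D.$$
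Run left-to-right alpha-beta on the top $j$ levels. Whenever it requests the value of a node at depth $j$, run the routine there with $A=1$, and add an independent uniform number from $[0,\varepsilon_*]$. This uses at most $r$ batches.

Imagine that these outputs are generated in advance for all nodes at depth $j$. Alpha-beta returns the best move for these outputs. If all runs are accurate, they give the values of the root's children to within $2\varepsilon_*$.

The outputs are i.i.d. and continuous. By Pearl's second result, alpha-beta requests at most $C(RW)^{j/2}$ of them in expectation. Whether it requests a node depends only on outputs to the left, and so is independent of that node's run. Also, the choice of $j$ gives $\varepsilon_*^{-2}\le CW^{D-j}$. By Lemma 7, the expected cost of the accurate runs is at most
$$C(RW)^{j/2}W^{D-j}\ln L=CL\,(W^j)^{-1/(4\kappa)}\ln L.$$
Since $r\le L$, we have $W^j\ge c(r/D)^{1-1/\kappa}$. The cost is therefore at most $CLr^{-\nu}(\ln L)^2$.

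*The budget.* Use whichever policy has the smaller bound, and stop it if its next batch would take the total above $3/(1-s)$ times that bound. By Markov's inequality, the probability that all runs are accurate and the policy is stopped is at most $(1-s)/3$. The probability of an inaccurate run is at most $(1-s)/3$ for large $D$. The total failure probability is at most $1-s$. ∎

## 5 CONSEQUENCES

Theorems 1 and 3 establish equation 1. Table 1 lists the first few exponents.

| Width | $\kappa$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|---|
| 2 | 1.635 | 1.612 | 1.232 | 1.115 | 1.063 |
| 5 | 1.660 | 1.602 | 1.226 | 1.111 | 1.060 |

Table 1: The exponent $1+\alpha_r$ of the Bayes-optimal number of trials with $r$ batches.

*Feedback and the prior.* For fixed $r$, one additional batch saves a polynomial factor in $L$. Exact knowledge of the prior, combined with exact inference, saves at most $O(\ln L)$ over the policy of section 4. In particular, exact inference from any sampling plan fixed in advance is polynomially more expensive than two batches of elimination. This agrees with the "Hybrid" experiment of [19], which found that accurate inference alone does not recover the benefit of good sampling.

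*Nearly linear budgets.* For fixed $a>1$, the least number of batches with $N^*(r)\le L(\ln L)^a$ is
$$\log_\kappa\frac{\ln L}{\ln\ln L}+O(1).$$
Indeed, $\alpha_r$ is within constant factors of $\kappa^{-r}$. For $r\le\ln L$, Theorem 1 makes $\alpha_r\le C\ln\ln L/\ln L$ necessary, and Theorem 3 makes $\alpha_r\le c\ln\ln L/\ln L$ sufficient. The constants here also depend on $a$.

*Sublinear budgets.* By Theorem 2, a budget of $L^{1-x}$ requires at least $cL^{(q-1)x}$ batches. Conversely, Theorem 3 gives a polynomial saving whenever $r$ is a positive power of $L$. With $P$ workers, each performing one trial per batch, Theorem 2 gives
$$r\ge c\,(L/P)^{(q-1)/q}.$$
Even with $L^{0.99}$ workers and exact leaf evaluations, the search time is exponential in the depth.

## 6 RELATED WORK

Minimax trees with independent leaves were analyzed by Pearl [14, 15], and Tarsi [17] proved that the branching factor $R$ is optimal for sequential search with exact values. The scale $\lambda^{-D}$ of the root value is due to Ali Khan et al. [2]. The two-copy recursion in Lemma 2 is of the kind used by Martin and Stasiński [12] to study endogeny.

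For noisy leaves, Teraoka et al. [18] and Kaufmann and Koolen [9] give gap-dependent sample bounds, and Li et al. [11] treat fixed budgets. To our knowledge, the optimal dependence on the number of batches in deep random trees was not previously known. Limited feedback has been studied for ordinary bandits [1, 16], and rapidly growing schedules like ours go back to Valiant's parallel algorithm for finding a maximum [20].

Karp and Zhang [8] and Althöfer [3] obtain linear speedups for game-tree search with moderate numbers of processors, and Broder et al. [5] study the limits of parallel evaluation. These works assume exact leaf values.

The closest result we know to Theorem 2 is due to Carolan et al. [6]. They show that evaluating a read-once formula with $P$ parallel queries takes $\Omega(\sqrt{L/P})$ rounds in the worst case, even for quantum algorithms. This limits the worst-case saving to $O(r)$. That limit does not hold on random trees. In the win/loss game at $\theta=v$, one can recursively evaluate $\lceil W/8\rceil$ children in parallel, and evaluate the rest only if none gives a cutoff. For large $W$, at most $W/4$ children are evaluated on average, since $\xi^{W/8}\to0$. This uses $r=2^D$ rounds and at most $L/r^2$ evaluations in expectation.

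Our proofs draw on several earlier ideas. Bounding the influences of a read-once formula gate by gate is due to Boppana [4], and Lemma 3 applies that approach to a power of the influences chosen to make the critical prior extremal. The resampling interpolation in Lemma 4 is a standard covariance technique [7]. Its use against query algorithms is in the spirit of O'Donnell et al. [13].

## 7 CONCLUSIONS

We determined the Bayes-optimal number of trials, up to one logarithmic factor, for every fixed number of batches on deep bandit trees with uniform width and independent leaves. We also showed that the gain from pruning is only polynomial in the number of batches, however the posterior is used.

Two quantitative gaps remain: the factor $\ln L$ for fixed $r$, and the exact power of $r$ when $r$ is large. Our criterion is identification of the best move. The root's moves differ in value by order $\lambda^{-D}$, so the bounds do not apply to the fixed absolute error used in the experiments of [19]. It would also be valuable to treat random widths and correlated siblings. Correlations may let shallow evidence predict which branches matter, and could make parallel search much cheaper than it is here.
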